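\documentclass[10pt]{amsart}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\Mf}{\mathfrak{M}_0(E)}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\diam}{diam}

\title[Sharp fluctuation bounds for stationary empirical processes]{Sharp fluctuation bounds for stationary empirical processes and their functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

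\begin{document}

\begin{abstract}
Let $m_n$ be the empirical distributions of a stationary sequence. Their convergence can be arbitrarily slow, but one may still count how many times they move by more than $\lambda$. We determine the worst case of this count for the supremum norm of every bounded separable class of functions, up to universal constants in the count and in $\lambda$, and we prove an exponential tail bound. For a class of sets the answer is $d^*/\lambda^2$, where $d^*$ is the dual Littlestone dimension; finite VC dimension gives no bound at all. For the Wasserstein distance the answer is given at every scale by Talagrand's functional $\gamma_2$. We deduce a quantitative ergodic theorem in the $\psi$-weak topology. Finally, a statistic is resistant to gross errors and has uniformly bounded fluctuations if and only if it is controlled by the regret of a bounded proper scoring rule.
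\end{abstract}

\maketitle

\section{Introduction}

Let $\xi_1,\xi_2,\ldots$ be a stationary sequence of observations in a Polish space $E$, with empirical distributions $m_n\triangleq n^{-1}\sum_{i\le n}\delta_{\xi_i}$. If the observations record a risk factor and $\tau$ is a risk functional, then $\tau_n\triangleq\tau(m_n)$ is the historical estimate of the risk, and it is recomputed whenever new data arrive.

Fern\'andez, Ferri and V\'azquez \cite{ffv} show that stationarity and a moment condition make $m_n$ converge almost surely in the $\psi$-weak topology, so that $\tau_n$ converges when $\tau$ is $\psi$-continuous. Risk measures of ergodic data had been treated by Kr\"atschmer et al.\ \cite{ksz}. The proof in \cite{ffv} uses the uniform ergodic theorem of van Handel \cite{van}, which extends that of Adams and Nobel \cite{an} for VC classes. These results are qualitative, and no rate of convergence can hold in this generality \cite{kre}.

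The reason for wanting stable estimators is nevertheless quantitative. As noted in \cite{ksz}, a change in the estimate may force a costly reallocation of capital. This leads to the question studied here: \emph{if the data are only known to be stationary, how many times can the estimate change by more than $\lambda$?}

For the averages of one function the question is classical, see Bishop \cite{bis}, Bourgain \cite{bou}, Kachurovskii \cite{kac}, Jones et al.\ \cite{jkrw} and Kalikow and Weiss \cite{kw}. For a bounded function the answer is of order $\lambda^{-2}$. Hochman \cite{hoc} proves upcrossing inequalities for certain nonadditive real quantities. The vector-valued results of Avigad and Rute \cite{ar}, Hong and Ma \cite{hm} and Mirek et al.\ \cite{msz} require a uniformly convex space, or finite martingale cotype. Supremum norms and Wasserstein norms, in which empirical processes are measured, do not have this property in general.

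Theorem \ref{th:main} of Section \ref{sec:fluct} answers the question for the supremum norm of any bounded separable class of functions. The upper and lower bounds are given by the same quantity, which is defined from the sequential Rademacher complexity of the \emph{dual} class. In Section \ref{sec:classes} this quantity is computed in the two main cases. For a class of sets the worst expected count is of order $d^*/\lambda^2$, where $d^*$ is the dual Littlestone dimension (Theorem \ref{th:sets}). Thus the theorem of Adams and Nobel admits a universal fluctuation bound exactly for the classes of finite Littlestone dimension. For the Wasserstein distance the count is determined by the functional $\gamma_2$ of the finite subsets of $E$ (Theorem \ref{th:wass}). In the unit ball of any normed space of dimension $p$ it is of order $p/\lambda^2$, so that it grows only linearly with the dimension.

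Section \ref{sec:stab} turns to statistics. Corollary \ref{co:psi} gives a fluctuation bound under exactly the hypotheses of the convergence theorem of \cite{ffv}. That paper also observes that stability may be deduced from an inequality between a statistic and a scoring function. Theorem \ref{th:score} shows that an inequality of this kind characterizes the statistics that are stable both under gross errors and as the sample grows.

Several ideas in the proofs come from earlier work. The comparison of ergodic averages with dyadic martingales is the method of \cite{jkrw}, and the splitting into a uniformly small part and a part of bounded variation follows \cite{px,msz}. Here the comparison is made for an arbitrary seminorm and uses only jumps above the threshold, which is what keeps the result sharp at every scale. The maximal variation of martingales of probabilities was studied for the total variation norm by Mertens and Zamir \cite{mz} and Neyman \cite{ney}. Our bound for it combines the duality between martingale type and cotype \cite{pis} with the symmetrization of Rakhlin et al.\ \cite{rst}. The dual Littlestone dimension plays a related role in the sequential generation of synthetic data \cite{blm}.

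Section \ref{sec:back} fixes the notation, and Section \ref{sec:setup} relates stationary sequences to martingales in both directions. Sections \ref{sec:fluct} and \ref{sec:classes} deal with the empirical process and Section \ref{sec:stab} with its functionals.

\section{Background}\label{sec:back}

We write $\mathfrak{M}_1(E)$ for the Borel probability measures on $E$, $\Mf$ for those with finite support, $\mu f$ for $\int f\,d\mu$, and $|\mu-\nu|_{\tv}\triangleq\sup_B|\mu(B)-\nu(B)|$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\subsection{Jumps}
Let $y=(y_n)$ be a sequence in a pseudometric space $(T,d_T)$, and let $\lambda>0$.

\begin{definition}[Number of jumps]
$N_\lambda(y)$ is the supremum of the $k\ge0$ for which there are indices $n_1<n_1'\le n_2<n_2'\le\cdots\le n_k<n_k'$ with $d_T(y_{n_j},y_{n_j'})>\lambda$ for all $j$.
\end{definition}

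This is the increasing limit of the counts of the initial segments of $y$, so upper bounds need only be proved over a finite horizon. Clearly
\begin{equation}\label{eq:perturb}
N_{\lambda+2\eta}(y)\le N_\lambda(z)\qquad\text{if $d_T(y_n,z_n)\le\eta$ for all $n$.}
\end{equation}
The \emph{greedy times at level $\lambda$} are defined as follows: $\rho_0$ is the first index, and $\rho_j$ is the first $n$ after $\rho_{j-1}$ with $d_T(y_n,y_{\rho_{j-1}})>\lambda$. Let $G_\lambda(y)$ be the number of $j\ge1$ for which $\rho_j$ exists. If $d_T(y_n,y_{n'})>2\lambda$, then $(n,n']$ contains a greedy time. Hence
\begin{equation}\label{eq:greedy}
N_{2\lambda}(y)\le G_\lambda(y)\le N_\lambda(y).
\end{equation}
For a finite sequence, the same holds if the greedy times run backwards from the last index.

\subsection{Classes of functions}
Let $\FF$ be a nonempty class of real Borel functions on $E$. As in \cite{van}, we always assume that $\FF$ is \emph{separable}, that is, it has a countable subclass which is dense for pointwise convergence. This is used only for measurability. For a finitely supported signed measure $\nu$ of total mass zero, set
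\[
\|\nu\|=\|\nu\|_\FF\triangleq\sup_{f\in\FF}|\nu f|,\qquad D\triangleq\sup_{x,y\in E}\|\delta_x-\delta_y\|.
\]
The class is \emph{bounded} if $D<\infty$. In that case $\|\mu-\nu\|\le D|\mu-\nu|_{\tv}$.

Let $\eps_1,\eps_2,\ldots$ be independent uniform signs, and write $\eps|j\triangleq(\eps_1,\ldots,\eps_j)$. A \emph{tree of depth $k$} in $\FF$ is a family $f_\sigma\in\FF$ indexed by the sign words $\sigma$ of length less than $k$.

\begin{definition}[Dual complexity]
For a bounded class $\FF$, set $R_0\triangleq0$ and
\[
R_k\triangleq\sup_{(f_\sigma)}\ \Ex\sup_{x\in E}\sum_{j=1}^k\eps_jf_{\eps|j-1}(x),\qquad
K(\lambda)\triangleq\sup\{k\ge0:R_k\ge\lambda k\},
\]
where the first supremum is over the trees of depth $k$ in $\FF$.
\end{definition}

The tree consists of functions and the inner supremum is over points. Thus $R_k$ is the sequential Rademacher complexity \cite{rst} of the dual class $\{f\mapsto f(x):x\in E\}$. The next lemma uses the repetition argument of \cite{bps}.

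\begin{lemma}\label{le:growth}
We have $R_1=D/2$ and $R_{jq}\ge\sqrt{j/3}\,R_q$ for $j,q\ge1$. Moreover, $R_q/\sqrt q\le3R_k/\sqrt k$ for $1\le q\le k$.
\end{lemma}

\begin{proof}
The first claim is immediate. By H\"older's inequality and the fourth moment bound,
\begin{equation}\label{eq:khin}
\Ex|\eps_1+\cdots+\eps_j|\ge\sqrt{j/3}.
\end{equation}
Divide $jq$ signs into $q$ consecutive blocks with sums $Z_1,\ldots,Z_q$. Let $\sigma_t$ be the sign of $Z_t$, or the first sign of the block if $Z_t=0$. The $\sigma_t$ are independent and uniform, and they are independent of the $|Z_t|$. Given a tree of depth $q$, use $f_{\sigma|t-1}$ throughout the $t$-th block, and choose $x$ as a function of $\sigma$ alone. The expected sum is $\Ex|Z_1|\cdot\Ex\sum_t\sigma_tf_{\sigma|t-1}(x)$, which gives the second claim. Finally, $R_k$ is nondecreasing, since $x$ may be chosen independently of the last sign. The third claim follows by taking $j=\lfloor k/q\rfloor\ge k/(2q)$.
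\end{proof}

\subsection{Gauges}
Let $d$ be a metric inducing the topology of $E$, and let $\pi$ be the associated Prohorov distance. A \emph{gauge} is a continuous function $\psi\ge1$ on $E$. The $\psi$-weak topology on $\mathfrak{M}_1^\psi(E)\triangleq\{\mu:\mu\psi<\infty\}$ is generated by the distance
\[
d_\psi(\mu,\nu)\triangleq\pi(\mu,\nu)+|(\mu-\nu)\psi|,
\]
see \cite{ffv,ksz}.

\section{Setup}\label{sec:setup}

Every stationary sequence $\xi$ is extended to a stationary sequence indexed by $\mathbb{Z}$. Ergodicity is not assumed. For an interval of integers $I=(u,v]$, put $m(I)\triangleq|I|^{-1}\sum_{i\in I}\delta_{\xi_i}$. Then $m_n=m((0,n])$, and
\begin{equation}\label{eq:step}
|m_{n+1}-m_n|_{\tv}\le1/(n+1).
\end{equation}

\smallskip
\noindent\emph{Statistics.} A \emph{statistic} is a map $\tau$, defined at least on $\Mf$, with values in a pseudometric space $(T,d_T)$, such that the distances $d_T(\tau_n,\tau_{n'})$ are Borel functions of the observations. This covers Borel functionals with values in a Polish space. It also covers the identity map of $\Mf$ with the distance $\|\mu-\nu\|_\FF$.

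\begin{definition}[Uniform stability]
Set $\NN_\tau(\lambda)\triangleq\sup_\xi\Ex N_\lambda((\tau_n)_{n\ge1})$, the supremum being over all stationary sequences in $E$. The statistic $\tau$ is \emph{uniformly stable} if $\NN_\tau(\lambda)<\infty$ for every $\lambda>0$. For the identity map with the distance $\|\cdot\|_\FF$, we write $N_\lambda(m)$ and $\NN_\FF(\lambda)$.
\end{definition}

\noindent\emph{Periodic sequences.} A \emph{periodic sequence} is a deterministic finite word in $E$, repeated indefinitely and read from a uniformly distributed position. It is stationary and ergodic. The following is a form of Calder\'on's transference principle \cite{cal}.

\begin{lemma}\label{le:period}
Suppose that $\Ex N_\lambda((\tau_n)_{n\ge1})\le A$ for all periodic sequences. Let $w\in E^{2n}$, let $U$ be uniform on $\{0,\ldots,n-1\}$, and take $w_{U+1},\ldots,w_{U+n}$ as observations. Then $\Ex N_\lambda(\tau_1,\ldots,\tau_n)\le2A$. Consequently $\NN_\tau(\lambda)\le2A$.
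\end{lemma}

\begin{proof}
These observations have the law of the first $n$ terms of the periodic sequence built on $w$, conditioned on an event of probability $1/2$. For the last claim, take $w=(\xi_1,\ldots,\xi_{2n})$, integrate using stationarity, and let $n\to\infty$.
\end{proof}

\noindent\emph{The block martingale.} A \emph{martingale of laws} is an adapted sequence of random elements $\mu_j$ of $\Mf$ such that $\mu_jf$ is a martingale for every bounded Borel $f$.

Let $b_0,b_1,\ldots$ be independent fair bits, independent of the stationary sequence $\xi$. For $s\ge0$ define
\[
U_s\triangleq\sum_{r<s}b_r2^r,\qquad Q_s\triangleq(-U_s,2^s-U_s],\qquad M_s\triangleq m(Q_s).
\]
Let $\GG_s$ be generated by the shifted sequence $\zeta^s\triangleq(\xi_{i-U_s})_{i\in\mathbb{Z}}$ and by $b_s,b_{s+1},\ldots$. For an interval $J$ of even length, with left half $J^-$ and right half $J^+$, put
\[
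h_J\triangleq\tfrac12\big(m(J^-)-m(J^+)\big).
\]

\begin{lemma}\label{le:block}
The $\sigma$-algebras $\GG_s$ decrease, and $U_s$ is independent of $\GG_s$. For each $t$, the sequence $M_t,M_{t-1},\ldots,M_0=\delta_{\xi_1}$ is a martingale of laws for $\GG_t,\ldots,\GG_0$. Moreover, $\|M_s-M_{s+1}\|$ has the law of $\|h_J\|$ for every deterministic interval $J$ of length $2^{s+1}$.
\end{lemma}

\begin{proof}
By stationarity, $\zeta^s$ has the law of $\xi$ and is independent of all the bits. Hence $(b_0,\ldots,b_{s-1})$ is independent of $\GG_s$. The sequence $\zeta^{s+1}$ is a function of $\zeta^s$ and $b_s$, and $M_s$ is a function of $\zeta^s$. Finally, $Q_s$ is the left or the right half of $Q_{s+1}$ according as $b_s=0$ or $b_s=1$. Thus $M_s-M_{s+1}=(-1)^{b_s}h_{Q_{s+1}}$, where $h_{Q_{s+1}}$ is $h_{(0,2^{s+1}]}$ computed from $\zeta^{s+1}$. All the claims follow.
\end{proof}

\noindent\emph{Embedding a martingale.} In the other direction, an empirical process can follow any dyadic martingale. A \emph{dyadic martingale of depth $k$} is a family $\mu_\sigma\in\Mf$, indexed by the sign words of length at most $k$, with $\mu_\sigma=(\mu_{\sigma+}+\mu_{\sigma-})/2$ for $|\sigma|<k$.

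\begin{lemma}\label{le:embed}
Given a dyadic martingale of depth $k$ and $\eta>0$, there are integers $1/\eta\le n_k<\cdots<n_0$, a periodic sequence, and independent uniform signs $\eps_1,\ldots,\eps_k$ on the same probability space, such that with probability at least $1-\eta$,
\[
|m_{n_j}-\mu_{\eps|j}|_{\tv}\le\eta\qquad\text{for all $0\le j\le k$.}
\]
\end{lemma}

\begin{proof}
For $|\sigma|=k$, choose words $w_\sigma$ of a common length $n_k\ge1/\eta$ whose empirical distributions are within $\eta$ of $\mu_\sigma$. Fix an integer $L>k/\eta$. For $|\sigma|<k$, let $w_\sigma$ consist of $L$ copies of $w_{\sigma+}$ followed by $L$ copies of $w_{\sigma-}$. If $|\sigma|=j$, then $w_\sigma$ has length $n_j\triangleq(2L)^{k-j}n_k$, and by convexity its empirical distribution is within $\eta$ of $\mu_\sigma$.

Take the periodic sequence built on $w_\emptyset$. Its first observation lies in nested copies of words $w_{\eps|0},\ldots,w_{\eps|k}$, and the signs so defined are independent and uniform. The first $n_0$ observations form a cyclic rotation of $w_\emptyset$. For $j\ge1$, the first $n_j$ observations form a cyclic rotation of $w_{\eps|j}$, unless the copy in question is the last one of its run of $L$. The exceptions have total probability at most $k/L$.
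\end{proof}

\section{Fluctuations}\label{sec:fluct}

The following theorem is our main result. Its proof is given after Propositions \ref{pr:mart}, \ref{pr:transfer} and \ref{pr:tail}.

\begin{theorem}[Fluctuations of the empirical process]\label{th:main}
For every bounded class $\FF$ and every $\lambda>0$,
\[
K(2\lambda)\le\NN_\FF(\lambda)\le C\,K(c\lambda).
\]
Moreover, for every stationary sequence and every integer $t\ge1$,
\[
\Pb\{N_\lambda(m)>Ct\,K(c\lambda)\}\le2^{-t}.
\]
The lower bound already holds for the supremum over periodic sequences. In particular, the empirical process is uniformly stable for $\|\cdot\|_\FF$ if and only if $R_k/k\to0$.
\end{theorem}

\begin{lemma}\label{le:variation}
If $\FF$ is bounded, every martingale of laws $\mu_0,\ldots,\mu_k$ satisfies
\[
\Ex\sum_{j=1}^k\|\mu_j-\mu_{j-1}\|\le2R_k.
\]
\end{lemma}

\begin{proof}
By separability and monotone convergence, we may assume that $\FF$ is finite. Let $(\mathscr{F}_j)$ be the filtration. Choose an $\mathscr{F}_j$-measurable $f_j\in\FF\cup(-\FF)$ with $(\mu_j-\mu_{j-1})f_j=\|\mu_j-\mu_{j-1}\|$, and let $\bar f_j\triangleq\Ex[f_j|\mathscr{F}_{j-1}]$, taken in the linear span of $\FF$. The martingale property gives $\Ex\mu_jf_j=\Ex\mu_kf_j$ and $\Ex\mu_{j-1}f_j=\Ex\mu_{j-1}\bar f_j=\Ex\mu_k\bar f_j$. With $g_j\triangleq\sum_{i\le j}(f_i-\bar f_i)$, we obtain
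\[
\Ex\sum_{j=1}^k\|\mu_j-\mu_{j-1}\|=\Ex\mu_kg_k\le\Ex\sup_xg_k(x).
\]
For $g$ in the span of $\FF$, put
\[
V_r(g)\triangleq\sup_{(f_\sigma)}\Ex\sup_x\Big(g(x)+2\sum_{i=1}^r\eps_if_{\eps|i-1}(x)\Big).
\]
Each $V_r$ is convex. Joining two trees at a new root shows that
\[
\tfrac12V_r(g+2f)+\tfrac12V_r(g-2f)\le V_{r+1}(g),\qquad f\in\FF\cup(-\FF).
\]
By convexity, $V_r(g_j)\le\frac12V_r(g_{j-1}+2f_j)+\frac12V_r(g_{j-1}-2\bar f_j)$. Jensen's inequality, applied to the second term, now yields $\Ex V_r(g_j)\le\Ex V_{r+1}(g_{j-1})$. Therefore $\Ex\sup_xg_k(x)=\Ex V_0(g_k)\le V_k(0)=2R_k$.
\end{proof}

\begin{proposition}\label{pr:mart}
Let $\FF$ be bounded and suppose that $R_k\le k\lambda/24$ for some $k\ge1$. Then $D\le\lambda\sqrt k/4$, and every martingale of laws $\mu=(\mu_j)$ satisfies
\[
\Ex N_u(\mu)\le4k\lambda^2/u^2\qquad\text{for all $u\ge\lambda$.}
\]
\end{proposition}

\begin{proof}
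Lemma \ref{le:growth} gives $R_q\le\lambda\sqrt{kq}/8$ for $q\le k$. The case $q=1$ is the bound on $D$. Since $N_u=0$ for $u\ge D$, let $\lambda\le u<D$, and put $q\triangleq\lceil k\lambda^2/u^2\rceil$. Then
\[
q\le k,\qquad q\le2k\lambda^2/u^2,\qquad R_q\le uq/8.
\]
Work over a finite horizon. Consider the greedy times at level $u/2$, setting those that do not exist equal to the horizon, and write $G\triangleq G_{u/2}(\mu)$. These are stopping times, so that $(\mu_{\rho_j})$ is a martingale of laws. By Lemma \ref{le:variation},
\[
(qu/2)\,\Pb\{G\ge q\}\le2R_q\le uq/4.
\]
The same argument applies to $(\mu_{\rho_{iq+j}})_{0\le j\le q}$ conditionally on $\{G\ge iq\}$. Hence $\Pb\{G\ge iq\}\le2^{-i}$ for all $i$, and \eqref{eq:greedy} gives $\Ex N_u(\mu)\le\Ex G\le2q$.
\end{proof}

The next proposition passes from the block martingale to the empirical process. It makes no geometric assumption on the seminorm, and $\FF$ need not be bounded.

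\begin{proposition}[Transference]\label{pr:transfer}
Let $\xi$ be stationary, and suppose that its block martingale satisfies $\Ex N_u(M)\le A\lambda^2/u^2$ for all $u\ge\lambda$. Then
\[
\Ex N_{58\lambda}(m)\le111A.
\]
\end{proposition}

\begin{proof}
Put $X_r\triangleq\|h_{(0,2^r]}\|$ for $r\ge1$. By Lemma \ref{le:block}, $\sum_r\Pb\{X_r>u\}\le\Ex N_u(M)$. Integrating the hypothesis, we get
\begin{equation}\label{eq:large}
\sum_{r\ge1}\Ex\big[X_r\mathbf{1}_{\{X_r>u\}}\big]\le2A\lambda^2/u,\qquad u\ge\lambda.
\end{equation}

For $s\ge0$ let $B_s\triangleq(-2^{s+1},2^{s+1}]$. For $0\le l\le s+1$, let $\DD_{s,l}$ be the partition of $B_s$ into $2^l$ intervals of length $2^{s+2-l}$. Telescoping along the intervals that contain $i\in B_s$ gives the Haar expansion
\[
\delta_{\xi_i}=m(B_s)+\sum_{l=0}^{s+1}\sum_{J\in\DD_{s,l}}\big(\mathbf{1}_{J^-}(i)-\mathbf{1}_{J^+}(i)\big)h_J.
\]
For $J=(a,b]$, the sum of $\mathbf{1}_{J^-}(i)-\mathbf{1}_{J^+}(i)$ over $i\le v$ is the tent function $\Lambda_J(v)\triangleq\min(v-a,b-v)_+$. Its height is $2^{s+1-l}$ when $J\in\DD_{s,l}$.

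Let $2^s\le n<2^{s+1}$. Both $(0,n]$ and $Q_s$ lie in $B_s$. Averaging the expansion over these two intervals and subtracting, we find
\begin{equation}\label{eq:haar}
m_n-M_s=\sum_{l=0}^{s+1}\sum_{J\in\DD_{s,l}}c_{s,J}(n)\,h_J,
\end{equation}
where
\[
c_{s,J}(n)\triangleq\frac{\Lambda_J(n)}{n}-\frac{\Lambda_J(0)}{n}-\frac{\Lambda_J(2^s-U_s)}{2^s}+\frac{\Lambda_J(-U_s)}{2^s}.
\]
Extend these four fractions, and $c_{s,J}$, by zero to all other $n\ge1$. Each fraction lies in $[0,2^{1-l}]$, and for given $n$ it is nonzero for at most one $J\in\DD_{s,l}$. Each is also unimodal in $n$. For the last three this is clear. The first is decreasing on $[2^s,2^{s+1})$ if $l=0$; if $l\ge1$, it either vanishes or equals $\min(1-a/n,b/n-1)_+$ there, with $a\ge0$. Consequently
\begin{equation}\label{eq:coef}
\sum_{J\in\DD_{s,l}}|c_{s,J}(n)|\le8\cdot2^{-l},\qquad
\sum_{n\ge1}|c_{s,J}(n+1)-c_{s,J}(n)|\le16\cdot2^{-l}.
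\end{equation}

Write the right side of \eqref{eq:haar} as $y_n+z_n$, where $y_n$ collects the terms with $\|h_J\|\le2^{l/2}\lambda$. By the first bound in \eqref{eq:coef},
\[
\|y_n\|\le8\lambda\sum_{l\ge0}2^{-l/2}\le28\lambda\qquad\text{for all $n$.}
\]
By the second bound, stationarity and \eqref{eq:large},
\begin{align*}
\Ex\sum_{n\ge1}\|z_{n+1}-z_n\|
&\le\sum_{l\ge0}\ \sum_{s\ge(l-1)_+}\ \sum_{J\in\DD_{s,l}}16\cdot2^{-l}\,\Ex\big[\|h_J\|\mathbf{1}_{\{\|h_J\|>2^{l/2}\lambda\}}\big]\\
&\le16\sum_{l\ge0}\sum_{r\ge1}\Ex\big[X_r\mathbf{1}_{\{X_r>2^{l/2}\lambda\}}\big]
\le32A\lambda\sum_{l\ge0}2^{-l/2}\le110A\lambda.
\end{align*}
Now $m_n=M_{\lfloor\log_2n\rfloor}+y_n+z_n$. A jump of $m$ larger than $58\lambda$ forces a jump larger than $\lambda$ in the first or in the third summand. Therefore
\[
N_{58\lambda}(m)\le N_\lambda(M)+\lambda^{-1}\sum_{n\ge1}\|z_{n+1}-z_n\|,
\]
and it remains to take expectations.
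\end{proof}

A bound on expectations that holds for all stationary sequences improves itself, by an argument of John--Nirenberg type.

\begin{proposition}\label{pr:tail}
Let $\FF$ be bounded, and suppose that $\NN_\FF(\lambda)\le A$, where $A\ge\max(1,D^2/\lambda^2)$. Then every stationary sequence satisfies
\[
\Pb\{N_{8\lambda}(m)\ge11At\}\le2^{-t}\qquad\text{for all integers $t\ge1$.}
\]
\end{proposition}

\begin{proof}
We may assume that $\lambda<D$. Let $p\ge1$ satisfy $D/\lambda\le2^p<2D/\lambda$. Put
\[
r(n)\triangleq(\lfloor\log_2n\rfloor-p)_+,\qquad\tilde m_n\triangleq m\big((-U_{r(n)},n-U_{r(n)}]\big).
\]
Then $\tilde m_n$ is $\GG_{r(n)}$-measurable, and $\|\tilde m_n-m_n\|\le DU_{r(n)}/n\le\lambda$. We claim that
\begin{equation}\label{eq:bmo}
\Ex\big[N_{3\lambda}(\tilde m_1,\ldots,\tilde m_n)\,\big|\,\GG_{r(n)}\big]\le5A.
\end{equation}
Write $r=r(n)$. By \eqref{eq:perturb}, the count is at most
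\[
N_\lambda(m_1,\ldots,m_{2^r})+1+N_\lambda(m_{2^r},\ldots,m_n).
\]
We have $\xi_i=\zeta^r_{U_r+i}$, where $\zeta^r$ is $\GG_r$-measurable and $U_r$ is uniform on $\{0,\ldots,2^r-1\}$ and independent of $\GG_r$. By Lemma \ref{le:period}, the first term has conditional expectation at most $2A$. Since $n<2^{r+p+1}$, inequality \eqref{eq:step} bounds the last term by $(p+1)D/\lambda\le2^pD/\lambda\le2A$. This proves \eqref{eq:bmo}.

Fix a finite horizon and run the greedy times of $\tilde m$ at level $3\lambda$ backwards from it. Let $G$ be the corresponding count, and let $q\triangleq\lceil10A\rceil\le11A$. The event $\{\rho_j=n\}$ belongs to $\GG_{r(n)}$. On this event, $G\ge j+q$ implies $N_{3\lambda}(\tilde m_1,\ldots,\tilde m_n)\ge q$. By \eqref{eq:bmo} and Markov's inequality, $\Pb\{G\ge j+q\}\le\frac12\Pb\{G\ge j\}$. Hence $\Pb\{G\ge tq\}\le2^{-t}$. Over this horizon $N_{8\lambda}(m)\le N_{6\lambda}(\tilde m)\le G$, by \eqref{eq:perturb} and \eqref{eq:greedy}.
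\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For the upper bounds, put $\lambda_0\triangleq\lambda/464$ and $c\triangleq1/(24\cdot464)$. We may assume that $K(c\lambda)<\infty$. If $K(c\lambda)=0$, then $D=2R_1<\lambda$ and there are no jumps. Otherwise let $k\triangleq K(c\lambda)+1\le2K(c\lambda)$, so that $R_k<k\lambda_0/24$. Proposition \ref{pr:mart} applies to the block martingale of any stationary sequence. Proposition \ref{pr:transfer}, with $A=4k$, then gives
\[
\NN_\FF(\lambda)\le\NN_\FF(58\lambda_0)\le444k.
\]
Since $D\le\lambda_0\sqrt k/4$, Proposition \ref{pr:tail} applies at level $58\lambda_0=\lambda/8$ with $A=444k$. This gives the tail bound.

For the lower bound, fix $k\ge1$ and $\eta>0$. Choose a tree $(f_\sigma)$ and points $x_\eps$, for $\eps\in\{\pm1\}^k$, with $\Ex\sum_j\eps_jf_{\eps|j-1}(x_\eps)\ge R_k-\eta$. Let $\mu_\sigma$ be the law of $x_\eps$ given that $\eps$ begins with $\sigma$. This is a dyadic martingale, and
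\[
\Ex\big[\eps_jf_{\eps|j-1}(x_\eps)\big]=\Ex\big[\eps_j(\mu_{\eps|j}-\mu_{\eps|j-1})f_{\eps|j-1}\big]\le\Ex\|\mu_{\eps|j}-\mu_{\eps|j-1}\|.
\]
The periodic sequence of Lemma \ref{le:embed} therefore satisfies
\[
\Ex\sum_{j=1}^k\|m_{n_j}-m_{n_{j-1}}\|\ge R_k-\eta-3kD\eta.
\]
Run the greedy times at level $\lambda$ separately on each range $[n_j,n_{j-1}]$. By \eqref{eq:step}, each greedy step has size at most $\lambda+D\eta$, and the displacement after the last one is at most $\lambda$. Hence
\[
\sum_{j=1}^k\|m_{n_j}-m_{n_{j-1}}\|\le(\lambda+D\eta)(N_\lambda(m)+k).
\]
Letting $\eta\to0$, we obtain $\NN_\FF(\lambda)\ge R_k/\lambda-k$. This is at least $k$ whenever $R_k\ge2\lambda k$.
\end{proof}

\section{Sets and Lipschitz functions}\label{sec:classes}

\subsection{Classes of sets}
Let $\FF$ consist of indicator functions. Its \emph{dual Littlestone dimension} $d^*$ is the supremum of the depths $k$ of the trees $(f_\sigma)$ in $\FF$ with the following property: for each $\eps\in\{\pm1\}^k$ there is a point $x_\eps$ such that $f_{\eps|j-1}(x_\eps)=(1+\eps_j)/2$ for all $j\le k$. The \emph{Littlestone dimension} is defined by exchanging the roles of points and functions. One is finite if and only if the other is, see \cite{bha,blm}.

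Alon et al.\ \cite{alon} prove that a class of sets of Littlestone dimension $\ell$ has sequential Rademacher complexity at most $C\sqrt{\ell k}$ at depth $k$. Applied to the dual class, this reads
\begin{equation}\label{eq:alon}
R_k\le C\sqrt{d^*k}.
\end{equation}

\begin{theorem}\label{th:sets}
For every class $\FF$ of indicator functions and $0<\lambda\le1/4$,
\[
c\,d^*/\lambda^2\le\NN_\FF(\lambda)\le C\,d^*/\lambda^2.
\]
For all $\lambda>0$ and integers $t\ge1$, every stationary sequence satisfies $\Pb\{N_\lambda(m)>Ctd^*/\lambda^2\}\le2^{-t}$. If the Littlestone dimension is infinite, then $\sup_\xi\Pb\{N_\lambda(m)\ge k\}=1$ for all $k$ and all $\lambda<1/2$.
\end{theorem}

\begin{proof}
By \eqref{eq:alon}, $K(\lambda)\le Cd^*/\lambda^2$, and Theorem \ref{th:main} gives the upper bounds.

Let $1\le k\le d^*$ be finite, and take a tree and points $x_\eps$ as in the definition of $d^*$. They show that $R_k\ge k/2$, so $K(2\lambda)\ge k$ for $\lambda\le1/4$. By Lemma \ref{le:growth}, $R_{jk}\ge k\sqrt{j/12}$, so $K(2\lambda)\ge k\lfloor1/(48\lambda^2)\rfloor$ as well. Together these give the lower bound.

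For the last claim, let $\mu_\sigma$ be the law of $x_\eps$ given that $\eps$ begins with $\sigma$. Then $\mu_{\sigma+}f_\sigma=1$ and $\mu_{\sigma-}f_\sigma=0$, so every step of this dyadic martingale has norm at least $1/2$. Apply Lemma \ref{le:embed} and let $\eta\to0$.
\end{proof}

\begin{example}
The intervals $[0,x]$ in $[0,1]$ have VC dimension one and infinite Littlestone dimension. Thus the empirical distribution function of every stationary sequence converges uniformly, but no universal bound holds for its number of jumps in the Kolmogorov distance.
\end{example}

\subsection{Lipschitz functions}
Let the metric $d$ be bounded, and let $\FF$ be the class of $1$-Lipschitz functions. Then $\|\mu-\nu\|_\FF$ is the Wasserstein distance $W_1(\mu,\nu)$. The bounded Lipschitz distance of an arbitrary metric $d$ is also covered, since it is within a factor $2$ of the Wasserstein distance of $d\wedge1$.

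For a finite set $Y\subseteq E$, recall that
\[
\gamma_2(Y)\triangleq\inf\ \max_{x\in Y}\sum_{n\ge0}2^{n/2}\diam A_n(x).
\]
The infimum is over increasing sequences of partitions $\mathscr{A}_n$ of $Y$ with $|\mathscr{A}_0|=1$ and $|\mathscr{A}_n|\le2^{2^n}$, and $A_n(x)$ is the cell containing $x$. Put
\[
\Gamma_k\triangleq\sup_{|Y|\le2^k}\gamma_2(Y),\qquad\Gamma\triangleq\sup_k\Gamma_k,\qquad
k_d(\lambda)\triangleq\sup\{k\ge0:\Gamma_k\ge\lambda\sqrt k\}.
\]

\begin{theorem}\label{th:wass}
For the $1$-Lipschitz functions, $c\sqrt k\,\Gamma_k\le R_k\le C\sqrt k\,\Gamma_k$ for all $k$. Consequently,
\[
k_d(C\lambda)\le\NN_\FF(\lambda)\le C\,k_d(c\lambda)\qquad\text{for all $\lambda>0$,}
\]
and
\[
c\,\Gamma^2\le\sup_{\lambda>0}\lambda^2\NN_\FF(\lambda)\le C\,\Gamma^2.
\]
\end{theorem}

We use two results of Talagrand \cite[\S\S2.2--2.3]{tal} for a finite metric space $Y$. The first is the generic chaining bound. The second is the partitioning theorem, with $r=8$ and a single functional.
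\begin{itemize}
\item[(a)] If $(Z_x)_{x\in Y}$ is centered and $\Pb\{|Z_x-Z_y|\ge u\}\le2e^{-u^2/(2d(x,y)^2)}$ for all $x\ne y$ and $u>0$, then $\Ex\max_xZ_x\le C\gamma_2(Y)$.
\item[(b)] Let $F\ge0$ be a nondecreasing function of the nonempty subsets of $Y$, and let $b>0$. Suppose that
\[
F\Big(\bigcup_{l\le n}Y_l\Big)\ge ba\sqrt{\log n}+\min_{l\le n}F(Y_l)
\]
whenever $n\ge2$, the points $y_1,\ldots,y_n\in Y$ are at mutual distances at least $a>0$, and each $Y_l$ is contained in the ball $B(y_l,a/8)$. Then $\gamma_2(Y)\le C(F(Y)/b+\diam Y)$.
\end{itemize}
We also note that
\begin{equation}\label{eq:sep}
\gamma_2(Y)\ge a\sqrt{k/2}\qquad\text{if $Y$ has $2^k$ points at mutual distances at least $a$.}
\end{equation}
Indeed, some cell of $\mathscr{A}_n$ contains two points, where $n=0$ if $k=1$, and $k/2\le2^n<k$ if $k\ge2$.

\begin{proof}[Proof of Theorem \ref{th:wass}]
Fix $k\ge1$. For $Y\subseteq E$, let $F(Y)$ be the quantity $R_k$ for the $1$-Lipschitz functions on $Y$. Such functions extend to $E$ with the same constant, so $F$ is nondecreasing.

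\smallskip
\noindent\emph{Upper bound on $R_k$.} For finite $Y$, Azuma's inequality and (a) give $F(Y)\le C\sqrt k\,\gamma_2(Y)$. This suffices if $|E|\le2^k$. Otherwise choose $2^k$ points successively, each at a distance from the previous ones that is at least half the supremum of such distances. Let $Y$ be the resulting set and $\delta\triangleq\sup_xd(x,Y)$. The points of $Y$ are at mutual distances at least $\delta/2$, so $\delta\sqrt k\le3\gamma_2(Y)$ by \eqref{eq:sep}. Hence
\[
R_k\le F(Y)+k\delta\le C\sqrt k\,\gamma_2(Y)\le C\sqrt k\,\Gamma_k.
\]

\smallskip
\noindent\emph{Lower bound on $R_k$.} Let $|Y|\le2^k$, and let $a$, $y_l$ and $Y_l$, for $l\le n$, be as in (b). Put $q\triangleq\lfloor\log_2n\rfloor$, so that $1\le q\le k$. Choose $q$ disjoint blocks of $\lfloor k/q\rfloor$ indices in $\{1,\ldots,k\}$. Let the vectors $(\alpha_{jl})_{j\le k}$, for $l\le2^q$, list all vectors that equal a constant sign on each block and vanish elsewhere. Put $\alpha_{jl}=0$ for $l>2^q$. By \eqref{eq:khin},
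\[
\Ex\max_{l\le n}\sum_j\eps_j\alpha_{jl}\ge q\sqrt{\lfloor k/q\rfloor/3}\ge\sqrt{kq/6}.
\]

For each $l$, take a tree $(f^l_\sigma)$ of $1$-Lipschitz functions on $E$ whose value on $Y_l$ is at least $F(Y_l)-\eta$. Adding constants to the $f^l_\sigma$ does not change this value, so we may assume that $f^l_\sigma(y_l)=0$. Let $\beta_{jl}$ be further independent uniform signs, and put $\eps^l_j\triangleq\eps_j\beta_{jl}$. Define
\[
g_j(x)\triangleq\frac a4\,\alpha_{jl}+\beta_{jl}\,f^l_{\eps^l|j-1}(x),\qquad x\in Y_l.
\]
We have $|g_j|\le3a/8$, while distinct sets $Y_l$ are at distance at least $3a/4$. So $g_j$ is $1$-Lipschitz on $\bigcup_lY_l$. For fixed $\beta$ it depends only on $\eps|j-1$, and thus the $g_j$ form a tree. On $Y_l$,
\[
\sum_j\eps_jg_j(x)=\frac a4\sum_j\eps_j\alpha_{jl}+\sum_j\eps^l_jf^l_{\eps^l|j-1}(x).
\]
Choose $l$, as a function of $\eps$, to maximize the first sum, and then $x\in Y_l$ to maximize the second. The array $(\eps^l_j)$ is uniform and independent of $\eps$. Averaging over $\eps$ and $\beta$ and letting $\eta\to0$, we get
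\[
F\Big(\bigcup_lY_l\Big)\ge\frac a4\sqrt{kq/6}+\min_lF(Y_l).
\]
So (b) applies with $b=c\sqrt k$. Lemma \ref{le:growth}, applied on $Y$, gives $\diam Y\le6F(Y)/\sqrt k$. Hence $\sqrt k\,\gamma_2(Y)\le CF(Y)\le CR_k$.

\smallskip
The bounds on $\NN_\FF(\lambda)$ now follow from Theorem \ref{th:main}. For the last assertion, note that $k_d(\lambda)\le\Gamma^2/\lambda^2$, and that $k_d(\Gamma_k/\sqrt k)\ge k$ whenever $\Gamma_k>0$.
\end{proof}

\begin{example}
Let $E$ be the unit ball of a normed space of dimension $p$. The volume bound on covering numbers and the entropy integral give $\Gamma\le C\sqrt p$. The ball contains $2^p$ points at mutual distances at least $1/2$, so \eqref{eq:sep} gives $\Gamma_p\ge c\sqrt p$. Therefore, whatever the norm,
\[
c\,p/\lambda^2\le\NN_\FF(\lambda)\le C\,p/\lambda^2,\qquad0<\lambda\le c.
\]
\end{example}

\section{Asymptotic stability}\label{sec:stab}

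We first give a quantitative counterpart of \cite[Theorem 1 and Corollary 1]{ffv}. Neither $d$ nor $\psi$ is assumed to be bounded.

\begin{corollary}[The $\psi$-weak topology]\label{co:psi}
Let $\xi$ be stationary with marginal law $\mu\in\mathfrak{M}_1^\psi(E)$. Let $\lambda>0$ and $L\ge1$, and let $E_0,E_1,\ldots,E_p$ be a Borel partition of $E$ with $\diam E_i<\lambda$ for $i\ge1$. Then, for every integer $t\ge1$, the number of jumps of $(m_n)$ larger than $5\lambda$ in the distance $d_\psi$ is at most
\[
Ct\,\frac{\log(p+1)+L^2}{\lambda^2},
\]
outside an event of probability at most $2^{1-t}+\lambda^{-1}\big(\mu(E_0)+\mu(\psi-L)_+\big)$.

If $\tau$ has an increasing modulus of continuity $\kappa$ for $d_\psi$, the same bound holds for $N_{\kappa(5\lambda)}((\tau_n))$.
\end{corollary}

\begin{proof}
Let $\FF$ consist of the indicators of the unions of $E_1,\ldots,E_p$. Distinct branches in the definition of $d^*$ need points in distinct cells, so $d^*\le\log_2(p+1)$. The union of the cells $E_i$, $i\ge1$, that meet a given set lies in the $\lambda$-neighbourhood of that set. Hence $\pi(\nu,\nu')\le\lambda+\|\nu-\nu'\|_\FF+\nu(E_0)$.

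Put $g\triangleq\mathbf{1}_{E_0}+(\psi-L)_+$. By the maximal ergodic inequality, $\sup_nm_ng\le\lambda$ outside an event of probability at most $\mu g/\lambda$. In that case, for all $n$ and $n'$,
\[
d_\psi(m_n,m_{n'})\le3\lambda+\|m_n-m_{n'}\|_\FF+|(m_n-m_{n'})(\psi\wedge L)|.
\]
A jump larger than $5\lambda$ thus makes one of the last two terms exceed $\lambda$. Apply Theorem \ref{th:sets} to $\FF$, and Theorem \ref{th:main} to the class $\{\psi\wedge L\}$, for which $R_k\le L\sqrt k$. The claim about $\tau$ is immediate.
\end{proof}

The exceptional probability can be made arbitrarily small by a choice of $t$, $L$ and the partition that depends only on $\mu$ and $\lambda$. One choice serves for a whole tight and uniformly $\psi$-integrating family of marginals. On the real line there is also a bound without truncation.

\begin{corollary}[Risk estimators]\label{co:risk}
Let $\xi$ be a real stationary sequence with marginal distribution function $F$, and let $\tau$ be $L$-Lipschitz for $W_1$. Then
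\[
\Ex N_\lambda((\tau_n))\le\frac{CL^2}{\lambda^2}\Big(\int_{\mathbb{R}}\sqrt{F(x)(1-F(x))}\,dx\Big)^2.
\]
\end{corollary}

\begin{proof}
Call the integral $I$. Over a finite horizon, sample the block martingale at its backward greedy times at level $u/2$ for $W_1$. Let $a_j(x)$ be the increments of its distribution function at $x$. They are orthogonal, and $M_0=\delta_{\xi_1}$, so $\sum_j\Ex a_j(x)^2\le F(x)(1-F(x))$. The $j$-th step has length $\int|a_j(x)|\,dx$ for $W_1$. By Minkowski's integral inequality,
\[
\Big(\Ex\sum_j\Big(\int|a_j(x)|\,dx\Big)^2\Big)^{1/2}\le I.
\]
Thus $\Ex N_u(M)\le4I^2/u^2$ for all $u>0$. Apply Proposition \ref{pr:transfer} to the $1$-Lipschitz functions, at level $\lambda/(58L)$.
\end{proof}

For instance, the expected shortfall with tail probability $\alpha$ is covered with $L=1/\alpha$.

\smallskip
\noindent\emph{Stability and elicitability.} We now consider general statistics. In the spirit of \cite{bfy}, call $\tau$ \emph{resistant} if it is uniformly continuous on $\Mf$ for the total variation distance. Then altering a small fraction of the data changes the estimate only slightly.

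A \emph{bounded proper scoring rule} is a map $S:\Mf\times E\to[0,1]$ whose \emph{regret}
\[
\Delta(\mu,\nu)\triangleq\nu S(\mu,\cdot)-\nu S(\nu,\cdot)
\]
is nonnegative for all $\mu,\nu\in\Mf$, see \cite{gr}. Only finite sums occur, so no measurability is required. We say that $S$ \emph{controls} $\tau$ if for every $\lambda>0$ there is $\delta>0$ such that
\[
d_T(\tau(\mu),\tau(\nu))>\lambda\quad\Longrightarrow\quad\Delta(\mu,\nu)\ge\delta.
\]
This is a variant of the condition in the remark on elicitability in \cite{ffv}. The regret replaces the expected score, and the forecaster reports a whole law.

\begin{theorem}\label{th:score}
A statistic is resistant and uniformly stable if and only if it is controlled by a bounded proper scoring rule.
\end{theorem}

\begin{proof}
\emph{Necessity.} We build a concave function from martingales, as in the renorming theorem of Pisier \cite{pis}. Let $\tau$ be resistant and uniformly stable, and fix $\lambda>0$. Call a node $\sigma$ of a dyadic martingale \emph{splitting} if $d_T(\tau(\mu_{\sigma+}),\tau(\mu_{\sigma-}))>\lambda$. Let $\Phi(\mu)$ be the supremum, over the dyadic martingales with $\mu_\emptyset=\mu$, of the expected number of splitting nodes on a uniform branch.

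At a splitting node, the next step moves $\tau$ by more than $\lambda/2$ with probability at least $1/2$. Lemma \ref{le:embed} and resistance therefore give
\[
0\le\Phi\le A\triangleq2\NN_\tau(\lambda/4)<\infty.
\]
Two dyadic martingales can be brought to equal depth by adding constant steps, and then joined at a new root. Hence
\begin{equation}\label{eq:phi}
\Phi\Big(\frac{\mu+\nu}2\Big)\ge\frac{\Phi(\mu)+\Phi(\nu)}2+\mathbf{1}_{\{d_T(\tau(\mu),\tau(\nu))>\lambda\}}.
\end{equation}

Choose $\eta>0$ such that $|\mu-\nu|_{\tv}\le\eta$ implies $d_T(\tau(\mu),\tau(\nu))\le\lambda$, and put $L\triangleq(A+1)/\eta$. For finitely supported signed measures $\mu$ of total mass one, define
\[
H(\mu)\triangleq\sup_{\mu'\in\Mf}\big(\Phi(\mu')-L|\mu-\mu'|_{\tv}\big).
\]
This function is $L$-Lipschitz and midpoint concave, hence concave. For $\mu\in\Mf$ we have $0\le H(\mu)\le A$, and the supremum may be restricted to $|\mu-\mu'|_{\tv}\le\eta$. Applying \eqref{eq:phi} to almost optimal $\mu'$ and $\nu'$, we obtain, for $\mu,\nu\in\Mf$,
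\begin{equation}\label{eq:gap}
H\Big(\frac{\mu+\nu}2\Big)\ge\frac{H(\mu)+H(\nu)}2+1\qquad\text{if $d_T(\tau(\mu),\tau(\nu))>3\lambda$.}
\end{equation}

By the Hahn--Banach theorem, for each $\mu\in\Mf$ there is an $L$-Lipschitz affine function $\ell_\mu\ge H$ with $\ell_\mu(\mu)=H(\mu)$. Put $S_\lambda(\mu,x)\triangleq\ell_\mu(\delta_x)\in[-L,A+L]$. Its regret is $\ell_\mu(\nu)-H(\nu)\ge0$. Evaluating $\ell_\mu\ge H$ at $(\mu+\nu)/2$ and using \eqref{eq:gap}, we see that the regret is at least $2$ if $d_T(\tau(\mu),\tau(\nu))>3\lambda$. Rescale each $S_\lambda$ to take values in $[0,1]$. Then $\sum_{i\ge1}2^{-i}S_{1/i}$ is a bounded proper scoring rule that controls $\tau$.

\smallskip
\noindent\emph{Sufficiency.} Let $S$ control $\tau$. The function
\[
H(\nu)\triangleq\nu S(\nu,\cdot)=\min_\mu\nu S(\mu,\cdot)
\]
takes values in $[0,1]$, and it is concave and $1$-Lipschitz for total variation. So $\Delta(\mu,\cdot)$ is convex and $2$-Lipschitz. In particular $\Delta(\mu,\nu)\le2|\mu-\nu|_{\tv}$, and $\tau$ is resistant.

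Fix $\lambda>0$, and let $\delta\le1$ be as in the definition of control. By Lemma \ref{le:period}, it suffices to bound $\Ex N_{6\lambda}((\tau_n))$ uniformly over periodic sequences. For these, each measure below takes finitely many values.

Consider first $\tau(M_s)$ over a finite horizon. Let $\rho_j$ be its backward greedy times at level $\lambda$, set equal to $0$ when they do not exist. Optional stopping gives
\[
\Ex\Delta(M_{\rho_{j-1}},M_{\rho_j})=\Ex H(M_{\rho_{j-1}})-\Ex H(M_{\rho_j}).
\]
These terms have sum at most $1$, and each greedy step has regret at least $\delta$. By \eqref{eq:greedy},
\begin{equation}\label{eq:tauM}
\Ex N_{2\lambda}((\tau(M_s))_{s\ge0})\le1/\delta.
\end{equation}

Next choose an integer $l$ with $16\cdot2^{-l}\le\delta/2$. For $s\ge l$, with $B_s$ and $\DD_{s,l}$ as in Proposition \ref{pr:transfer}, put
\[
Z_s\triangleq2^{-l}\sum_{J\in\DD_{s,l}}\Delta(m(B_s),m(J))=H(m(B_s))-2^{-l}\sum_{J\in\DD_{s,l}}H(m(J)).
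\]
Then $Z_s\ge0$ and $\Ex Z_s=e_{s+2}-e_{s+2-l}$, where $e_r\triangleq\Ex H(m_{2^r})\in[0,1]$. Telescoping gives $\sum_{s\ge l}\Ex Z_s\le l$. Call the range $[2^s,2^{s+1})$ \emph{good} if $s\ge l$ and $Z_s<\delta/8$, and \emph{bad} otherwise. The expected number of bad ranges is at most $l+8l/\delta$.

Let $s$ index a good range, and let $I\subseteq B_s$ be an interval with $|I|\ge2^s$. Let $I'$ be the union of the $J\in\DD_{s,l}$ that meet $I$. Then $|m(I)-m(I')|_{\tv}\le8\cdot2^{-l}$ and $|I'|\ge|B_s|/4$. Since $\Delta(m(B_s),\cdot)$ is nonnegative, convex and $2$-Lipschitz,
\[
\Delta(m(B_s),m(I))\le4Z_s+16\cdot2^{-l}<\delta.
\]
Taking $I=(0,n]$ and $I=Q_s$, we conclude that $d_T(\tau_n,\tau(M_s))\le2\lambda$ for every $n$ in this range.

Now take any family of successive jumps of $(\tau_n)$ larger than $6\lambda$. Those with both endpoints in good ranges give successive jumps of $(\tau(M_s))$ larger than $2\lambda$, which are counted by \eqref{eq:tauM}. For a given bad range, at most two jumps have exactly one endpoint in it. At most $2/\delta$ have both endpoints in it, because each such jump moves $m_n$ by at least $\delta/2$ in total variation, while the total movement within the range is at most $1$ by \eqref{eq:step}. Altogether,
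\[
\Ex N_{6\lambda}((\tau_n))\le\frac1\delta+\Big(2+\frac2\delta\Big)\Big(l+\frac{8l}\delta\Big).\qedhere
\]
\end{proof}

\begin{remark}
For a bounded class $\FF$, the identity map with the distance $\|\cdot\|_\FF$ is resistant. By Theorems \ref{th:main} and \ref{th:score}, some bounded proper scoring rule controls this distance if and only if $R_k/k\to0$. In particular, none controls the Kolmogorov distance on $[0,1]$.
\end{remark}

\section{Concluding Remarks}

A fluctuation bound partly replaces the missing rate of convergence. For any review dates $n_0<\cdots<n_k$ and any stationary sequence, the expected number of periods $[n_{j-1},n_j]$ in which the estimates oscillate by more than $\lambda$ is at most $\NN_\tau(\lambda)$. In a period chosen uniformly at random, this happens with probability at most $\NN_\tau(\lambda)/k$, however long the periods are.

Mixing without a prescribed rate does not improve the worst case. Let the position in a periodic sequence be resampled uniformly, with a very small probability at each step. This gives a function of a finite irreducible aperiodic Markov chain, which agrees with the periodic sequence over any given horizon with high probability. All our lower bounds therefore hold for such processes.

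Exchangeability is different. For a countable VC class, de Finetti's theorem and the uniform Glivenko--Cantelli theorem bound $N_\lambda(m)$ in probability, uniformly over exchangeable sequences. By Theorem \ref{th:sets}, the same conclusion for stationary sequences holds if and only if the Littlestone dimension is finite.

Finally, Theorems \ref{th:main}, \ref{th:sets} and \ref{th:wass} concern the worst case over all marginal laws. For a prescribed marginal, Corollaries \ref{co:psi} and \ref{co:risk} give upper bounds, and we do not claim that these are sharp.

\begin{thebibliography}{99}

\bibitem{an}
{\sc Adams, T.~M., and Nobel, A.~B.}
Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling.
{\em Annals of Probability 38} (2010), 1345--1367.

\bibitem{alon}
{\sc Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E.}
Adversarial laws of large numbers and optimal regret in online classification.
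In {\em Proceedings of STOC} (2021). arXiv:2101.09054.

\bibitem{ar}
{\sc Avigad, J., and Rute, J.}
Oscillation and the mean ergodic theorem for uniformly convex Banach spaces.
{\em Ergodic Theory and Dynamical Systems 35} (2015), 1009--1027.

\bibitem{bps}
{\sc Ben-David, S., P\'al, D., and Shalev-Shwartz, S.}
Agnostic online learning.
In {\em Proceedings of COLT} (2009).

\bibitem{bha}
{\sc Bhaskar, S.}
Thicket density.
{\em Journal of Symbolic Logic 86} (2021), 110--127.

\bibitem{bis}
{\sc Bishop, E.}
An upcrossing inequality with applications.
{\em Michigan Mathematical Journal 13} (1966), 1--13.

\bibitem{bfy}
{\sc Boente, G., Fraiman, R., and Yohai, V.~J.}
Qualitative robustness for stochastic processes.
{\em Annals of Statistics 15} (1987), 1293--1312.

\bibitem{bou}
{\sc Bourgain, J.}
Pointwise ergodic theorems for arithmetic sets.
{\em Publications Math\'ematiques de l'IH\'ES 69} (1989), 5--45.

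\bibitem{blm}
{\sc Bousquet, O., Livni, R., and Moran, S.}
Synthetic data generators: sequential and private.
In {\em Advances in Neural Information Processing Systems 33} (2020).

\bibitem{cal}
{\sc Calder\'on, A.~P.}
Ergodic theory and translation-invariant operators.
{\em Proceedings of the National Academy of Sciences 59} (1968), 349--353.

\bibitem{ffv}
{\sc Fern\'andez, J.~L., Ferri, E., and V\'azquez, C.}
Asymptotic stability of empirical processes and related functionals.
arXiv:1710.07070 (2017).

\bibitem{gr}
{\sc Gneiting, T., and Raftery, A.~E.}
Strictly proper scoring rules, prediction, and estimation.
{\em Journal of the American Statistical Association 102} (2007), 359--378.

\bibitem{hoc}
{\sc Hochman, M.}
Upcrossing inequalities for stationary sequences and applications.
{\em Annals of Probability 37} (2009), 2135--2149.

\bibitem{hm}
{\sc Hong, G., and Ma, T.}
Vector valued $q$-variation for differential operators and semigroups I.
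{\em Mathematische Zeitschrift 286} (2017), 89--120.

\bibitem{jkrw}
{\sc Jones, R.~L., Kaufman, R., Rosenblatt, J.~M., and Wierdl, M.}
Oscillation in ergodic theory.
{\em Ergodic Theory and Dynamical Systems 18} (1998), 889--935.

\bibitem{kac}
{\sc Kachurovskii, A.~G.}
The rate of convergence in ergodic theorems.
{\em Russian Mathematical Surveys 51} (1996), 653--703.

\bibitem{kw}
{\sc Kalikow, S., and Weiss, B.}
Fluctuations of ergodic averages.
{\em Illinois Journal of Mathematics 43} (1999), 480--488.

\bibitem{ksz}
{\sc Kr\"atschmer, V., Schied, A., and Z\"ahle, H.}
Comparative and qualitative robustness for law-invariant risk measures.
{\em Finance and Stochastics 18} (2014), 271--295.

\bibitem{kre}
{\sc Krengel, U.}
On the speed of convergence in the ergodic theorem.
{\em Monatshefte f\"ur Mathematik 86} (1978), 3--6.

\bibitem{mz}
{\sc Mertens, J.-F., and Zamir, S.}
The maximal variation of a bounded martingale.
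{\em Israel Journal of Mathematics 27} (1977), 252--276.

\bibitem{msz}
{\sc Mirek, M., Stein, E.~M., and Zorin-Kranich, P.}
Jump inequalities via real interpolation.
{\em Mathematische Annalen 376} (2020), 797--819.

\bibitem{ney}
{\sc Neyman, A.}
The maximal variation of martingales of probabilities and repeated games with incomplete information.
{\em Journal of Theoretical Probability 26} (2013), 557--567.

\bibitem{pis}
{\sc Pisier, G.}
Martingales with values in uniformly convex spaces.
{\em Israel Journal of Mathematics 20} (1975), 326--350.

\bibitem{px}
{\sc Pisier, G., and Xu, Q.}
The strong $p$-variation of martingales and orthogonal series.
{\em Probability Theory and Related Fields 77} (1988), 497--514.

\bibitem{rst}
{\sc Rakhlin, A., Sridharan, K., and Tewari, A.}
Sequential complexities and uniform martingale laws of large numbers.
{\em Probability Theory and Related Fields 161} (2015), 111--153.

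\bibitem{tal}
{\sc Talagrand, M.}
{\em Upper and Lower Bounds for Stochastic Processes}.
Springer, 2014.

\bibitem{van}
{\sc van Handel, R.}
The universal Glivenko--Cantelli property.
{\em Probability Theory and Related Fields 155} (2013), 911--934.

\end{thebibliography}
\end{document}
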